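# The Spike-and-Slab LASSO in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ročková and George (2018) showed that the global mode and the posterior of the Spike-and-Slab LASSO converge at near-minimax rates in prediction, $\ell_1$ and $\ell_2$ loss. These aggregate bounds say little about individual coefficients. We bound the entire ordered vector of errors. For a self-tuned non-separable prior, and for the global mode of a companion penalty, the $k$th largest error is at most of order $\sqrt{\log(ep/k)/n}$ for all $k$ at once. Both procedures attain the minimax rate simultaneously in every symmetric norm, including all $\ell_r$ norms with $1\le r\le\infty$, without knowledge of the sparsity $q$. The sample size needed is $n\gtrsim q\log(ep/q)$. The design is random, may be correlated and non-Gaussian, and obeys an $\ell_1$ condition on its inverse covariance structure. No mutual coherence or signal strength condition is imposed. The original tuning is covered too, and attains the optimal supremum-norm rate once $n\gtrsim q\log p$.

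**Keywords:** High-dimensional Regression; Minimax Rate; Non-separable Penalty; Posterior Concentration; Spike-and-Slab; Supremum Norm.

## 1 Introduction

A variable selection procedure makes a decision about each coefficient, so its error should be controlled coefficient by coefficient. Here we obtain such control for the Spike-and-Slab LASSO (*SSL*), from no more observations than Euclidean estimation requires.

We work in the linear model
$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1.1}$$
where $X$ is $n\times p$ and $\|\beta_0\|_0\le q$ for an unknown $1\le q\le p$. A global mode under a penalty $pen$ is any
$$\widehat\beta\in\arg\max_\beta\left\{-\tfrac12\|Y-X\beta\|^2+pen(\beta)\right\}.\tag{1.2}$$
The *SSL* prior of Ročková (2018) is
$$\pi(\beta\mid\theta)=\prod_{j=1}^p[\theta\psi_1(\beta_j)+(1-\theta)\psi_0(\beta_j)],\qquad \psi_i(x)=\tfrac{\lambda_i}{2}e^{-\lambda_i|x|}.\tag{1.3}$$
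It gives the separable penalty $pen_S(\beta\mid\theta)=\log[\pi(\beta\mid\theta)/\pi(0\mid\theta)]$. Integrating over a hyperprior on $\theta$ gives a marginal prior $\pi(\beta)$ and the non-separable penalty $pen_{NS}(\beta)=\log[\pi(\beta)/\pi(0)]$.

Ročková and George (2018, Theorems 6.2 and 6.4) established the $\ell_2$ rate $\sqrt{q\log p/n}$, and its prediction and $\ell_1$ counterparts, for the mode and the posterior. They also suggested that tying $\lambda_0$ to $\theta$ should sharpen the logarithm. For a single coefficient, their bound exceeds the benchmark $\sqrt{\log p/n}$ by a factor $\sqrt q$.

The sharper logarithm $\log(ep/q)$ is known for aggregate losses. It is attained by complexity penalties (Birgé and Massart, 2001; Abramovich and Grinshtein, 2010), by SLOPE and an adaptively tuned LASSO (Su and Candès, 2016; Bellec et al., 2018), and by the design-dependent priors of Gao et al. (2020). These results concern prediction or $\ell_r$ loss with $r\le2$.

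Less is known for stronger norms. Castillo et al. (2015, Theorem 2) prove supremum-norm posterior concentration under mutual coherence. For independent Gaussian predictors this requires $n\gg q^2\log p$, and it excludes autoregressive predictors. The LASSO bounds of Lounici (2008) and Ye and Zhang (2010) also rest on conditions stronger than restricted eigenvalues. Loh and Wainwright (2017) treat support recovery with mildly non-convex penalties, under a minimum signal condition.

The closest results are two for point estimators. Bellec and Zhang (2022) obtain a sharp $\ell_\infty$ bound for the LASSO under Gaussian designs whose inverse covariance has columns of bounded $\ell_1$ norm, a condition used earlier by Javanmard and Montanari (2018). Chen et al. (2026) give a three-stage estimator with $\ell_\infty$ guarantees when $n\gtrsim q\log p$ and the design has i.i.d. sub-Gaussian entries. The first analysis concerns a convex program and the second splits the sample. Neither covers a posterior distribution or a multimodal objective.

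Call a norm $\Phi$ on $\mathbb R^p$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Our contributions are the following.

(1) For $n\gtrsim q\log(ep/q)$, a self-tuned *SSL* posterior concentrates on vectors $\beta$ that satisfy
$$\Phi(\beta-\beta_0)\lesssim n^{-1/2}\,\Phi\Big(\sqrt{\log(ep/1)},\dots,\sqrt{\log(ep/q)},0,\dots,0\Big)\tag{1.4}$$
for all symmetric norms at once. We prove a matching lower bound for each norm. We know of no earlier procedure, Bayesian or otherwise, shown to have this property at this sample size.

(2) The same bound holds for the global mode of a non-separable penalty in which $\lambda_0$ is tied to $\theta$.

(3) Under the tunings of Ročková and George (2018), both the mode and the posterior satisfy (1.4) with each logarithm replaced by $\log p$, once $n\gtrsim q\log p$.

(4) These statements follow from a general theorem. For any prior or penalty that is stable under sparse perturbations, Euclidean accuracy to within a small constant already forces the optimal bound on every ordered error.

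Section 2 defines the priors and penalties. Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 Two Calibrations of the *SSL*

The first calibration contains the tunings of Theorems 6.2 and 6.4 of Ročková and George (2018), as well as their recommended non-separable penalty.

**Definition 2.1.** *In the polynomial calibration, $n\le p$, $\lambda_0=p^d$ for a fixed $d\ge2$, and $\sqrt n/p\le\lambda_1\le4\sqrt{n\log p}$.*

- *The penalty is $pen_S$ with $p\le(1-\theta)/\theta\le p^d$, or $pen_{NS}$ with $\theta\sim\mathcal B(1,p)$.*
- *The prior has $(1-\theta)/\theta=p^d$, or $\theta\sim\mathcal B(1,p^d)$.*

The second calibration has no free parameters.

**Definition 2.2.** *In the self-tuned calibration, $\lambda_1=\sqrt n$ and $\theta/(1-\theta)=(\vartheta/50)^2$, where $\vartheta\sim\mathcal B(1,p)$.*

- *The penalty is $pen(\beta)=\log\mathsf E\exp\{pen_S(\beta\mid\theta)\}$, with $\lambda_0=\sqrt n\,(1-\theta)/\theta$.*
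- *The prior is $\pi(\beta)\propto\mathsf E[(1-\theta)^{-p}\pi(\beta\mid\theta)]$, with $\lambda_0=p\sqrt n$.*

Both objects in Definition 2.2 are non-separable *SSL* constructions. Their hyperpriors tilt the law of $\theta$ by $1/\pi(0\mid\theta)$ and by $(1-\theta)^{-p}$, respectively. They are distinct members of the family, so the self-tuned mode is not the mode of the self-tuned posterior.

From now on we use the rescaled quantities
$$A=X/\sqrt n,\quad b=\sqrt n\beta,\quad b_0=\sqrt n\beta_0,\quad h=b-b_0,\quad \lambda=\lambda_1/\sqrt n,\quad \mu=\lambda_0/\sqrt n,$$
and write $pen(b)$ and $\Pi(db)$ for the penalty and prior in these units. The log-likelihood ratio is
$$\mathcal L(h)=\varepsilon'Ah-\tfrac12\|Ah\|^2 .$$

To treat the calibrations together, put
$$\ell(y)=\log(eP/y),\qquad H(y)=y\,\ell(y),\qquad H(0)=0,$$
with $P=p$ in the self-tuned case and $P=p^2$ in the polynomial case. In the latter, $\ell(k)\asymp\log p$ for $1\le k\le p$. Let $H_0(y)=y\log(ep/y)$. On $[0,p]$, the functions $H$ and $H_0$ are increasing, concave and subadditive, and $H(y)\ge H_0(y)\ge y$. For integers $1\le k\le p$,
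$$\binom pk\le e^{H_0(k)},\qquad H(k)\le\sum_{i\le k}\ell(i)\le2H(k).\tag{2.1}$$
All statements about the two calibrations assume that $p$ exceeds a constant depending only on $d$. In the self-tuned case, dependence on $d$ is to be ignored.

### 2.1 Stability under Sparse Perturbations

The key property is that changing $m$ coordinates costs about $H(m)$, whatever the other coordinates may be. For $J\subset\{1,\dots,p\}$, let $d_Ju$ be Lebesgue measure on the vectors supported on $J$.

**Definition 2.3.** *A real-valued penalty that is bounded above is $a$-stable if, for all $b$, all $1\le m\le p$ and all $u$ with $\|u\|_0\le m$,*
$$pen(b)\le pen(b+u)+a\sqrt{H(m)}\,\|u\|+aH(m).\tag{2.2}$$
*A prior is $a$-stable if, for all $J$ with $|J|=m\ge1$ and all Borel $f\ge0$,*
$$\iint e^{-a\sqrt{H(m)}\|u\|}f(b+u)\,d_Ju\,\Pi(db)\le e^{aH(m)}\int f\,d\Pi.\tag{2.3}$$

Condition (2.3) compares masses and not densities, so it tolerates an arbitrarily sharp spike.

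**Lemma 2.1.** *All penalties and priors in Definitions 2.1 and 2.2 are $a$-stable, with $a$ depending only on $d$.*

*Proof.* Appendix 5.1.

## 3 Rates of Convergence

### 3.1 Design Assumptions

For our main results, the rows of $X$ are independent copies of a centered vector $x$, and are independent of $\varepsilon$. The covariance $\Sigma$ of $x$ has unit diagonal and eigenvalues in $[K^{-2},K^2]$. Write $\|M\|_\star$ for the largest $\ell_1$ norm of a row or column of a matrix $M$. We assume one of the following.

**(D1)** The vector $x$ is Gaussian. In this case put $\rho=\|\Sigma^{-1}\|_\star$.

**(D2)** We have $x=B'\xi$ for an invertible matrix $B$. The coordinates of $\xi$ are independent and centered, have unit variance, and satisfy $\mathsf Ee^{u\xi_j}\le e^{K^2u^2/2}$ for all $u$. In this case put $\rho=\|B^{-1}\|_\star^2$.

Always $\rho\ge1$. Independent predictors have $\rho=1$. A first-order autoregression with coefficient $\phi$ and sub-Gaussian innovations has $\rho\le(1+|\phi|)/(1-|\phi|)$. The procedures use no knowledge of $\Sigma$, $B$, $K$ or $\rho$.

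### 3.2 Aggregate Losses

We first need a result for fixed designs. It uses the restricted eigenvalue condition
$$\max_j\|A_j\|\le2,\qquad \|h\|\le\kappa\|Ah\|\quad\text{whenever}\quad\|h\|_1\le4\sqrt{Lq}\,\|h\|.\tag{3.1}$$

**Theorem 3.1.** *Use either calibration. For each $\kappa\ge1$ there are $L,C\ge1$, depending only on $(\kappa,d)$, with the following property. Suppose that a fixed design satisfies (3.1) and that $\|\beta_0\|_0\le q$. Let*
$$\mathcal R=\Big\{h:\ \|Ah\|+\|h\|\le C\sqrt{H(q)},\ \ \|h\|_1\le Cq\sqrt{\ell(q)}\Big\}.$$
*Then, with probability at least $1-1/p$, every global mode has $h\in\mathcal R$. Moreover, $\mathsf E\,\Pi(h\notin\mathcal R\mid Y)\le1/p$.*

*Proof.* Appendix 5.2.

For the self-tuned penalty, this confirms the improvement anticipated by Ročková and George (2018), and it does not assume their null consistency condition. The rates themselves are already known for other procedures.

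### 3.3 From Euclidean Accuracy to Ordered Errors

Let $\|h\|_{[k]}$ be the sum of the $k$ largest absolute entries of $h$. The next theorem is the central step. It requires neither sparsity of $\beta_0$ nor separability or concavity of the penalty.

**Theorem 3.2.** *Assume (D1) or (D2), and take an $a$-stable penalty or prior that does not depend on the data. There are constants $\delta=\delta(K)>0$ and $M=M(K,a)$ with the following property. Define*
$$\mathcal V=\{h:\ \|h\|\le\delta\sqrt n,\ \|Ah\|\le\delta\sqrt n\},\qquad \mathcal M=\{h:\ \|h\|_{[k]}\le M\rho\,k\sqrt{\ell(k)}\ \text{ for all }k\le p\}.$$
*For each $\beta_0\in\mathbb R^p$, with probability at least $1-1/p$:*

*(a) in the case of a penalty, no global mode has $h\in\mathcal V\setminus\mathcal M$;*

*(b) in the case of a prior, $\Pi(h\in\mathcal V\setminus\mathcal M\mid Y,X)\le1/p$.*

*Proof.* Appendix 5.3.

On $\mathcal M$, the $k$th largest entry of $|\beta-\beta_0|$ is at most $M\rho\sqrt{\ell(k)/n}$.

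### 3.4 The Global Mode and Posterior Concentration

We can now state the main result. Let
$$w_q=\big(\sqrt{\ell(1)},\dots,\sqrt{\ell(q)},0,\dots,0\big)'\in\mathbb R^p.$$

**Theorem 3.3.** *Assume (D1) or (D2), and use either calibration. There are constants $C_1,C_2$, depending only on $(K,d)$, with the following property. Let $n\ge C_1H(q)$ and*
$$\mathcal G(\beta_0)=\Big\{\beta:\ \Phi(\beta-\beta_0)\le \frac{C_2\,\rho}{\sqrt n}\,\Phi(w_q)\ \text{ for every symmetric norm }\Phi\Big\}.$$
*Then*
$$\sup_{\|\beta_0\|_0\le q}\mathsf P_{\beta_0}\big(\text{some global mode lies outside }\mathcal G(\beta_0)\big)\le\frac4p,\tag{3.2}$$
$$\sup_{\|\beta_0\|_0\le q}\mathsf E_{\beta_0}\Pi\big(\beta\notin\mathcal G(\beta_0)\mid Y,X\big)\le\frac4p.\tag{3.3}$$

*Proof.* Take $\kappa=2K$ and the corresponding $L$ from Theorem 3.1. For large $C_1$, Lemma 5.2 shows that (3.1) holds with probability at least $1-1/p$. For large $C_1$ we also have $\mathcal R\subset\mathcal V$. By Lemma 2.1 and Theorems 3.1 and 3.2, it therefore suffices to consider $h\in\mathcal R\cap\mathcal M$.

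For $k\le q$ we have $\|h\|_{[k]}\le M\rho k\sqrt{\ell(k)}\le M\rho\|w_q\|_{[k]}$. For $k>q$ we have
$$\|h\|_{[k]}\le\|h\|_1\le Cq\sqrt{\ell(q)}\le C\|w_q\|_{[k]}.$$
The Ky Fan dominance principle (Bhatia, 1997, Chapter IV) states that $\|u\|_{[k]}\le\|v\|_{[k]}$ for all $k$ implies $\Phi(u)\le\Phi(v)$ for every symmetric norm. This completes the proof. □

Since $\ell(k)\le\ell(q)\log(eq/k)$ for $k\le q$, the self-tuned calibration gives in particular
$$\|\beta-\beta_0\|_r\le C_r\,\rho\,q^{1/r}\sqrt{\frac{\log(ep/q)}n}\quad(1\le r<\infty),\qquad \|\beta-\beta_0\|_\infty\le C\rho\sqrt{\frac{\log p}n}.\tag{3.4}$$
The polynomial calibration gives (3.4) with $\log p$ in place of $\log(ep/q)$.

Thresholding the mode, or a posterior draw, at the supremum-norm bound in (3.4) discards every null coefficient. It also retains every coefficient larger than twice that bound, however weak the remaining signals are.

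**Remark 3.1.** For priors, the proofs use $\lambda_0$ only through $\lambda_0\ge p\sqrt n$, and they allow a point-mass spike. Hence (3.3) also covers the point-mass prior with $\theta\sim\mathcal B(1,p^d)$, $d\ge2$, of Castillo et al. (2015). For independent Gaussian predictors, it lowers their sample size for supremum-norm concentration from $n\gg q^2\log p$ to $n\gtrsim q\log p$.

### 3.5 Optimality

**Theorem 3.4.** *Assume (D1) or (D2), let $q\le p/16$, and define $w_q$ with $P=p$. For every symmetric norm $\Phi$ and every estimator $\widetilde\beta$,*
$$\sup_{\|\beta_0\|_0\le q}\mathsf P_{\beta_0}\Big(\Phi(\widetilde\beta-\beta_0)\ge\frac{\Phi(w_q)}{23\sqrt n}\Big)\ge\frac13 .$$

*Proof.* Appendix 5.4.

When $K$ and $\rho$ are bounded, the self-tuned procedures are thus minimax up to a constant that does not depend on the norm. The order of the sample size cannot be reduced either, because the $\ell_2$ rate in (3.4) is unattainable when $q\log(p/q)/n\to\infty$ (Verzelen, 2012).

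**Remark 3.2.** Condition (3.1) alone cannot yield (3.4), for any estimator. The following example uses the standard mixture for linear functionals (see Cai and Low, 2004).

Let $n=p\to\infty$, $2\le q\le p^{1/3}$ and $\alpha=1/(16\sqrt{Lq})$. Take $A_1=e_1$ and $A_j=\sqrt{1-\alpha^2}\,e_j+\alpha e_1$ for $j\ge2$. Then $\|Ah-h\|\le2\alpha\|h\|_1$, so (3.1) holds with $\kappa=2$.

Form $q-1$ disjoint blocks of size $m=\lfloor(p-1)/(q-1)\rfloor$ in $\{2,\dots,p\}$. In each block, set one uniformly chosen entry of $b$ to $\tau=\frac12\sqrt{\log p}$. Put $b_1=-\alpha(q-1)\tau$, so that $(Ab)_1=0$, and set all other entries to zero. The $\chi^2$ divergence of the resulting mixture from the law under $b=0$ is at most $(1+e^{\tau^2}/m)^{q-1}-1\to0$. Every estimator therefore has, in the worst case, an error of order $\sqrt{q\log p/(Ln)}$ in $\beta_1$ with probability at least $1/2-o(1)$.

## 4 Discussion

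The *SSL* objective can have many modes, and the posterior need not settle on one model when weak signals are present. Theorem 3.2 does not need to locate those modes or models. It uses the fact that the maximized objective and the log marginal likelihood, measured relative to the likelihood at $\beta_0$, are convex functions of the noise. An error in a few coefficients acts on the remaining ones like a small amount of extra independent noise, and convexity limits the gain from fitting it.

The argument applies beyond the *SSL*. In the rescaled units, any penalty that is bounded above and $O(\sqrt{\log p})$-Lipschitz in $\ell_1$ satisfies (2.2) with $P=p^2$. This includes the usual LASSO, SCAD and MCP penalties. SLOPE satisfies (2.2) with $P=p$, by the Cauchy–Schwarz inequality.

The results have limits. Like those of Ročková and George (2018), they concern global modes and exact posteriors with known Gaussian noise, and they do not certify the output of coordinate ascent. The probability in Theorem 3.3 includes the draw of $X$, with $\beta_0$ fixed in advance. The constants have not been optimized, and Definition 2.2 is not meant as a recommendation for small samples.

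## 5 Appendix

### 5.1 Proof of Lemma 2.1

Every penalty under consideration has the form
$$pen(b)=\log\mathsf E\prod_jg(b_j),\qquad g(x)=\gamma e^{-\lambda|x|}+(1-\gamma)e^{-\mu|x|},\qquad\gamma=\frac{\theta\lambda}{\theta\lambda+(1-\theta)\mu},$$
where the expectation is over $\theta$. For $pen_{NS}$ with the $\mathcal B(1,p)$ hyperprior, it is taken under the density proportional to $(1-z\theta)^p(1-\theta)^{p-1}$, where $z=1-\lambda/\mu$.

Every prior has the form $\Pi=\sum_G\omega_{|G|}\Psi_G$. Here $\Psi_G$ is the product measure with slabs on $G\subset\{1,\dots,p\}$ and spikes off $G$.

We first show that, for some $a=a(d)\ge1$, the following hold for all integers $1\le k\le p$ and all real $1\le y\le p$. In every case,
$$e^{-a\ell(p)}\le\lambda\le a\sqrt{\ell(p)},\qquad\mu\ge2\lambda.\tag{5.1}$$
For the penalties,
$$\mathsf E\gamma^k\ge e^{-aH(k)},\qquad \log\mathsf E(\gamma+e^{\lambda-\mu})^y\le-2H_0(y)-6y-H(y)/a.\tag{5.2}$$
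For the priors,
$$\mu\ge p,\qquad e^{-a\ell(k)}\le\frac{\omega_k}{\omega_{k-1}}\le\frac k{2p}\,e^{-\ell(k)/a}.\tag{5.3}$$

Condition (5.1) is immediate. For the others, note that $\vartheta\sim\mathcal B(1,p)$ has $\mathsf E\vartheta^j=\binom{p+j}j^{-1}$ for integers $j$. Since $\mathsf P(\vartheta>x)\le e^{-px}$, it also has $\mathsf E\vartheta^s\le\Gamma(s+1)p^{-s}\le(s/p)^s$ for $s\ge1$.

*The self-tuned penalty.* Here $\lambda=1$, $\mu=(50/\vartheta)^2$ and $\gamma=1/(1+\mu^2)$. Hence
$$\mathsf E\gamma^k\ge(2\cdot50^4)^{-k}\big(5ep/(4k)\big)^{-4k}\ge e^{-aH(k)}.$$
Also $\gamma+e^{1-\mu}\le2(\vartheta/50)^4$. Since $\log2+4\log(4e/50)<-5$,
$$\log\mathsf E(\gamma+e^{1-\mu})^y\le-4H_0(y)-5y\le-3H_0(y)-6y.$$

*The polynomial penalties.* For $pen_{NS}$ we have $\gamma=(\lambda/\mu)\,\theta/(1-z\theta)$. Since $1-\theta\le1-z\theta\le1$, the normalizing integral of the density of $\theta$ lies in $[1/(2p),1/p]$. It follows that
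$$\mathsf E\gamma\ge\frac{\lambda}{6p\mu},\qquad \mathsf E\gamma^y\le2(\lambda/\mu)^y\,\mathsf E\vartheta^y\le\Big(\frac{2\lambda y}{\mu p}\Big)^y.$$
For $pen_S$ we have directly $\lambda/(2p^d\mu)\le\gamma\le\lambda/(p\mu)$.

In both cases $\mathsf E\gamma\ge p^{-2d-2}$, and Jensen's inequality gives the first part of (5.2). Next, $\lambda/\mu\le4p^{-3/2}\sqrt{\log p}$ and $\mu\ge p^{3/2}$. By Minkowski's inequality, for large $p$,
$$\log\mathsf E(\gamma+e^{\lambda-\mu})^y\le y\log\big[(y/p)\,p^{-1.4}\big]\le-2H_0(y)+2y-0.4\,y\log p.$$
This gives the second part for $a\ge10$ and large $p$.

*The priors.* In the polynomial case, $\omega_k/\omega_{k-1}$ equals $p^{-d}$ or $k/(p^d+p-k)$, so it lies between $p^{-d}/2$ and $k/p^2$. In the self-tuned case, $\omega_k\propto\mathsf E(\vartheta/50)^{2k}$, so
$$\frac{\omega_k}{\omega_{k-1}}=\frac{2k(2k-1)}{50^2(p+2k)(p+2k-1)}\in\Big[\Big(\frac k{150p}\Big)^2,\Big(\frac k{25p}\Big)^2\Big].$$
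Both cases give (5.3).

We now deduce stability. By (5.1), $\lambda\|u\|_1\le a\sqrt{H(m)}\,\|u\|$ whenever $\|u\|_0\le m$.

For a penalty, $\gamma e^{-\lambda|x|}\le g(x)\le e^{-\lambda|x|}$ implies
$$\prod_jg(b_j+u_j)\ge\gamma^me^{-\lambda\|u\|_1}\prod_jg(b_j).$$
As $\theta$ grows, $\gamma$ increases and $\mu$ does not. Thus $\gamma^m$ and $\prod_jg(b_j)$ are both nondecreasing in $\theta$, and their covariance is nonnegative. It follows that
$$pen(b+u)\ge pen(b)-\lambda\|u\|_1+\log\mathsf E\gamma^m,$$
which gives (2.2).

For a prior, let $\psi$ be the rescaled spike or slab density. Since $\mu\ge2\lambda$,
$$\int e^{-2\lambda|s-x|}\psi(x)\,dx\le e^{-\lambda|s|}\int e^{\lambda|x|-\lambda|s-x|}\psi(x)\,dx\le2e^{-\lambda|s|}.$$
The right side is $4/\lambda$ times the slab density at $s$. Consequently
$$\iint e^{-2\lambda\|u\|_1}f(b+u)\,d_Ju\,\Pi(db)\le(4/\lambda)^m\sum_G\omega_{|G|}\int f\,d\Psi_{G\cup J}.$$
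By (5.3) and (2.1), $\omega_{|G|}\le e^{2aH(m)}\omega_{|G\cup J|}$. Each union $G\cup J$ arises from at most $2^m$ sets $G$. The right side is therefore at most $(8/\lambda)^me^{2aH(m)}\int f\,d\Pi$. By (5.1), this proves (2.3) with constant $3a+3$. □

### 5.2 Proof of Theorem 3.1

Let $a$ be as in (5.1)–(5.3). Constants $C$ depend only on $(\kappa,a)$, and until Section 5.2.3 they do not depend on $L\ge1$. Fix a set $S_0$ of size $q$ containing the support of $b_0$. We measure dimension by
$$N(b)=\sum_j\min(|b_j|,1),$$
and abbreviate $y=N(b)$.

Condition (3.1) implies, for every $h$,
$$\|h\|\le\kappa\|Ah\|+\frac{\|h\|_1}{4\sqrt{Lq}}.\tag{5.4}$$
Since $\|b_0\|_1-\|b\|_1\le2\sqrt q\,\|h\|-\|h\|_1$, we obtain
$$\lambda\|b_0\|_1-\lambda\|b\|_1\le2a\kappa\sqrt{H(q)}\,\|Ah\|-\tfrac\lambda2\|h\|_1.\tag{5.5}$$

The next lemma combines the usual union bound over models with a version of Maurey's random approximation argument (Pisier, 1981).

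**Lemma 5.1.** *On an event $\mathcal E$ of probability at least $1-e^{-H(q)}$, every $b$ satisfies*
$$\varepsilon'Ah\le\tfrac38\|Ah\|^2+2H_0(y)+6y+10H(q).\tag{5.6}$$

*Proof.* Let $P_J$ be the projection onto the span of the columns in $J$, where $|J|=k\ge1$. With probability at least $1-e^{-s}$,
$$\|P_J\varepsilon\|^2\le(\sqrt k+\sqrt{2s})^2\le3k+3s.$$
Take $s=H_0(k)+k+H(q)$ and a union bound over $J$. On the resulting event $\mathcal E$, every vector $u$ with support $J$ satisfies
$$\varepsilon'Au-\tfrac38\|Au\|^2\le\tfrac23\|P_J\varepsilon\|^2\le2H_0(\|u\|_0)+4\|u\|_0+2H(q).$$

Given $h$, form a random $u$ with independent coordinates. If $|h_j|\ge1$, put $u_j=h_j$. Otherwise put $u_j=\operatorname{sign}(h_j)$ with probability $|h_j|$, and $u_j=0$ with the remaining probability. Then
$$\mathsf Eu=h,\qquad\mathsf E\|u\|_0=N(h),\qquad\mathsf E\|Au\|^2\le\|Ah\|^2+4N(h).$$
Averaging over $u$ and using the concavity of $H_0$ gives
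$$\varepsilon'Ah-\tfrac38\|Ah\|^2\le2H_0(N(h))+6N(h)+2H(q).$$
The coordinates in $S_0$ contribute at most $q$ to $N(h)$, and the others at most $y$. Subadditivity now gives (5.6). □

We show next that the mode, and most of the posterior mass, satisfy
$$\|Ah\|^2+H(y)\le C_3H(q)\tag{5.7}$$
for a constant $C_3=C_3(\kappa,a)$.

#### 5.2.1 The Global Mode

The function $x\mapsto-\log[\gamma+(1-\gamma)e^{-(\mu-\lambda)x}]$ is concave and increasing on $[0,\infty)$, and vanishes at zero. It is therefore at least $\min(x,1)$ times its value at one. Hence
$$\prod_jg(b_j)\le e^{-\lambda\|b\|_1}(\gamma+e^{\lambda-\mu})^y.$$
For $y\ge1$, (5.2) gives
$$pen(b)\le-\lambda\|b\|_1-2H_0(y)-6y-H(y)/a+9H(q).$$
The same bound holds for $y<1$, because $pen(b)\le-\lambda\|b\|_1$. In the other direction, (5.2) gives $pen(b_0)\ge-\lambda\|b_0\|_1-aH(q)$.

A global mode has $\mathcal L(h)+pen(b)\ge pen(b_0)$. On $\mathcal E$, (5.5) and (5.6) then yield
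$$\tfrac18\|Ah\|^2+H(y)/a\le2a\kappa\sqrt{H(q)}\,\|Ah\|+(19+a)H(q),$$
which implies (5.7).

#### 5.2.2 The Posterior

Let $U$ have independent coordinates, uniform on $[-\frac12,\frac12]$ in $S_0$ and drawn from the spike elsewhere. The measure $\Psi_{S_0}$ dominates $(\lambda/2)^qe^{-\lambda\|b_0\|_1-\lambda q/2}$ times the law of $b_0+U$. Also $\mathsf E\|AU\|^2\le q/3+8p/\mu^2$ and $\omega_q\ge\omega_0e^{-2aH(q)}$. By Jensen's inequality and (5.1), for every $\varepsilon$,
$$\int e^{\mathcal L}\,d\Pi\ge\omega_0\,e^{-\lambda\|b_0\|_1-CH(q)}.\tag{5.8}$$

For the numerator we split the noise term, as in Castillo et al. (2015). Let $\eta=1/(18a)$. Bound $\eta\,\varepsilon'Ah$ by (5.6), and integrate $e^{(1-\eta)\varepsilon'Ah}$ exactly. This gives
$$\mathsf E\big[e^{\mathcal L(h)}1_{\mathcal E}\big]\le\exp\big\{-\tfrac\eta2\|Ah\|^2+8\eta H(y)+10\eta H(q)\big\}.$$
Combining this with (5.8) and (5.5), and maximizing the resulting quadratic in $\|Ah\|$, we get
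$$\mathsf E\Big[1_{\mathcal E}\int e^{\eta\|Ah\|^2/4+\eta H(y)}\,d\Pi(b\mid Y)\Big]\le\frac{e^{CH(q)}}{\omega_0}\int e^{\lambda\|b\|_1-\lambda\|h\|_1/2+H(y)/(2a)}\,d\Pi.\tag{5.9}$$

Consider the integral on the right under one component $\Psi_G$. Subadditivity and the tangent bound $H(s)\le1+s\,\ell(1)$ give
$$H(y)\le H(|G|)+1+\ell(1)\|b_{G^c}\|_1,$$
after which the integral factorizes. Each slab coordinate contributes $2$. The spike coordinates together contribute at most
$$\big(1-(\lambda+\ell(1))/\mu\big)^{-p}\le e^{2(\lambda+\ell(1))}\le e^{CH(q)}.$$
By (5.3) and (2.1), $\binom pk2^k\omega_k/\omega_0\le e^{-H(k)/a}$. Therefore (5.9) is at most
$$e^{CH(q)}\sum_{k=0}^pe^{-H(k)/(2a)}\le e^{C'H(q)}.$$
By Markov's inequality, for large $C_3$, the expected posterior mass violating (5.7) is at most $2e^{-H(q)}\le1/p$.

#### 5.2.3 Conclusion

If $y=sq$ with $s\ge1$, then $\ell(q)=\ell(y)+\log s\le\ell(y)(1+\log s)$. Thus (5.7) forces $s/(1+\log s)\le C_3$. We can therefore choose $L$, depending only on $C_3$, so that (5.7) implies $N(h)\le y+q\le Lq$.

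Separating the entries of $h$ of modulus below and above one gives $\|h\|_1\le Lq+\sqrt{Lq}\,\|h\|$. Substitution in (5.4) gives
$$\|h\|\le\tfrac43\kappa\|Ah\|+\tfrac13\sqrt{Lq}.$$
These two bounds and (5.7) show that $h\in\mathcal R$. □

### 5.3 Proof of Theorem 3.2

In this section, $c$ and $C$ depend only on $K$.

#### 5.3.1 Splitting the Design

Under (D1), put $B=I$ and $\rho_0=\rho$. Under (D2), put $\rho_0=\sqrt\rho$. For a set $S$ of size $k$, define the $p\times k$ matrix
$$D=\Omega_{\cdot S}(\Omega_{SS})^{-1}\ \text{ under (D1)},\qquad D=(B^{-1})_{\cdot S}\ \text{ under (D2)},$$
where $\Omega=\Sigma^{-1}$. Let
$$t(h)=(Bh)_S,\qquad Z=AD,\qquad\widetilde Ah=A\big(h-Dt(h)\big),$$
so that $Ah=\widetilde Ah+Zt(h)$.

The matrices $Z$ and $\widetilde A$ are independent. Under (D1), this holds because $D'\Sigma(h-Dh_S)=0$ for all $h$. Under (D2), they involve disjoint sets of coordinates of $\xi$. For $k=1$ under (D1), this is the decomposition used by Bellec and Zhang (2022).

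A row of $\sqrt nZ$ has law $\mathcal N(0,(\Omega_{SS})^{-1})$ under (D1), and the law of $\xi_S$ under (D2). In both cases, for $t\in\mathbb R^k$ and $u\in\mathbb R$,
$$\mathsf Ee^{u(Zt)_i}\le e^{u^2K^2\|t\|^2/(2n)},\qquad\|Dt\|\le K^4\|t\|,\qquad\|Dt\|_1\le K^2\rho_0\sqrt k\,\|t\|.\tag{5.10}$$
Also $\|t(h)\|\le K\|h\|$.

**Lemma 5.2.** *Each of the following holds with probability at least $1-2e^{-cn}$.*

*(i) For a given $j$, $\|A_j\|\le2$.*

*(ii) For a given $S$ with $k\le cn$, $\|t\|/(2K)\le\|Zt\|\le2K\|t\|$ for all $t$.*

*(iii) If $n\ge CLH_0(q)$, the second condition in (3.1) holds with $\kappa=2K$.*

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). Let $\Xi$ have $n$ independent isotropic rows with $\mathsf Ee^{v'\Xi_i}\le e^{K^2\|v\|^2/2}$ for all $v$. Let $T$ be a bounded set and $g$ a standard normal vector. Then, with probability at least $1-2e^{-u^2}$,
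$$\sup_{v\in T}\big|\,\|\Xi v\|-\sqrt n\|v\|\,\big|\le C\Big(\mathsf E\sup_{v\in T}|g'v|+u\sup_{v\in T}\|v\|\Big).$$
Take $u$ to be a small multiple of $\sqrt n$. After whitening the rows, (i) follows with $T$ a single point, and (ii) with $T$ the unit sphere of $\mathbb R^k$.

For (iii), take $\Xi=X\Sigma^{-1/2}$ and $T=\{\Sigma^{1/2}h:\|h\|=1,\ \|h\|_1\le4\sqrt{Lq}\}$. Let $R^2$ be the sum of the $q$ largest squared entries of $\Sigma^{1/2}g$. Then $\sup_T|g'v|\le(1+4\sqrt L)R$. Those entries are standard normal, so Jensen's inequality gives $\exp\{\mathsf ER^2/(4q)\}\le\sqrt2\,p/q$. The expected supremum is thus at most $C\sqrt{LH_0(q)}$. Since $1/K\le\|v\|\le K$ on $T$, (iii) follows. □

#### 5.3.2 A Convex Function of Perturbed Noise

The next lemma combines a classical comparison argument (see Ledoux and Talagrand, 1991, Chapter 4) with the rotation behind the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Bellec and Zhang (2022) use a related Gaussian interpolation for the LASSO.

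**Lemma 5.3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Let $\zeta$ be independent of $\varepsilon$, with independent centered coordinates satisfying $\mathsf Ee^{u\zeta_i}\le e^{s^2u^2/2}$ for all $u$. There is a universal constant $C_0$ such that, for each $x>0$, with probability at least $1-e^{-x}$,*
$$F(\varepsilon+\zeta)-F(\varepsilon)\le C_0\Lambda\big(s^2\sqrt n+s\sqrt x\big).$$

*Proof.* Let $g\sim\mathcal N_n(0,I_n)$ be independent of $\varepsilon$, and let $\zeta_i^*$ be an independent copy of $\zeta_i$. Since $\mathsf P(|\zeta_i-\zeta_i^*|>sv)\le2e^{-v^2/4}$, the variable $|\zeta_i-\zeta_i^*|$ is stochastically smaller than $\frac\sigma2(\mathsf E|g_i|+|g_i|)$. Here $\sigma$ is a sufficiently large universal multiple of $s$.

For a convex $\varphi:\mathbb R\to\mathbb R$, the even part $\bar\varphi$ is convex and is nondecreasing on $[0,\infty)$. Jensen's inequality and the stochastic ordering give
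$$\mathsf E\varphi(\zeta_i)\le\mathsf E\bar\varphi(|\zeta_i-\zeta_i^*|)\le\tfrac12\bar\varphi(\sigma\mathsf E|g_i|)+\tfrac12\mathsf E\bar\varphi(\sigma|g_i|)\le\mathsf E\varphi(\sigma g_i).$$
For $u\ge0$, the function $\zeta\mapsto e^{u[F(\varepsilon+\zeta)-F(\varepsilon)]}$ is convex. Replacing one coordinate at a time, its expectation can only increase when $\zeta$ is replaced by $\sigma g$.

The vectors
$$G_1=\frac{\varepsilon+\sigma g}{\sqrt{1+\sigma^2}},\qquad G_2=\frac{g-\sigma\varepsilon}{\sqrt{1+\sigma^2}}$$
are independent and standard normal, and $g=(\sigma G_1+G_2)/\sqrt{1+\sigma^2}$. The gradient $\nabla=\nabla F(\varepsilon+\sigma g)$ exists almost surely, depends only on $G_1$, and has norm at most $\Lambda$. By convexity,
$$F(\varepsilon+\sigma g)-F(\varepsilon)\le\sigma g'\nabla\le\frac{\sigma^2\Lambda\|G_1\|+\sigma G_2'\nabla}{\sqrt{1+\sigma^2}}.$$
Integrate first over $G_2$, and then use the Gaussian concentration bound $\mathsf Ee^{v\|G_1\|}\le e^{v\sqrt n+v^2/2}$ for $v\ge0$. We find
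$$\mathsf Ee^{u[F(\varepsilon+\zeta)-F(\varepsilon)]}\le\exp\big\{u\sigma^2\Lambda\sqrt n+u^2\sigma^2\Lambda^2/2\big\}.$$
Chernoff's bound completes the proof. □

#### 5.3.3 Excluding One Shell

We treat the mode and the posterior together. For a set $T$ and a function $f$ of $h$, write
$$\mathcal Q_T[f]=\sup_{h\in T}\{f(h)+pen(b_0+h)\}\qquad\text{or}\qquad\mathcal Q_T[f]=\log\int_{\{h\in T\}}e^{f(h)}\,d\Pi,$$
respectively. In both cases $\mathcal Q_T[f]$ is monotone in $T$ and $f$, is convex in $f$, and commutes with adding constants. For a finite family of functions,
$$\mathcal Q_T\big[\max_{i\in I}f_i\big]\le\log|I|+\max_{i\in I}\mathcal Q_T[f_i].\tag{5.11}$$
Let $\mathcal Q^*=\mathcal Q_{\mathbb R^p}[\mathcal L]$, which is finite.

Put $c_0=1/(64K^2)$, and fix $0<\delta\le1/K$ with $60C_0K^4\delta\le c_0$. The constant $M$ will be taken large in terms of $(K,a)$. Fix $S$ of size $k\ge1$ and a radius $r$ with
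$$M\rho_0\sqrt{H(k)}\le r\le K\delta\sqrt n.\tag{5.12}$$
In particular, $r^2\le n$ and $\max(k,\log p)\le r^2/M^2$. Define the shell
$$\mathcal S=\{h\in\mathcal V:\ r<\|t(h)\|\le2r\}.$$
We claim that, with probability at least $1-e^{-cr^2}$,
$$\mathcal Q_{\mathcal S}[\mathcal L]\le\mathcal Q^*-c_0r^2.\tag{5.13}$$

*Step 1: the loss in the directions $Z$.* Let $P_Z$ be the projection onto the range of $Z$. We work on the event that Lemma 5.2(i) holds for all $j$, that Lemma 5.2(ii) holds, and that $\|P_Z\varepsilon\|\le r/(8K)$. For large $M$, its complement has probability at most $e^{-cr^2}$.

With $t=t(h)$, we have the identity
$$\mathcal L(h)=\Big[\varepsilon'Zt-\tfrac12\|Zt\|^2\Big]+\Big[(\varepsilon-Zt)'\widetilde Ah-\tfrac12\|\widetilde Ah\|^2\Big].\tag{5.14}$$
For $h\in\mathcal S$ we have $\|Zt\|\ge r/(2K)$. The first bracket is therefore at most $-\frac14\|Zt\|^2\le-4c_0r^2$.

On $\mathcal S$ we also have $\|\widetilde Ah\|\le\|Ah\|+2K\|t(h)\|\le\Lambda$, where $\Lambda=3K^2\delta\sqrt n$. Thus $\mathcal S$ is contained in
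$$T=\{h:\ \|t(h)\|\le2r,\ \|\widetilde Ah\|\le\Lambda\}.$$

*Step 2: removing $Z$ from the second bracket.* Define
$$F(z)=\mathcal Q_T\big[z'\widetilde Ah-\tfrac12\|\widetilde Ah\|^2\big],\qquad z\in\mathbb R^n.$$
This function is finite. Indeed, $T$ contains a neighborhood of zero, and a stable prior charges every nonempty open set, by (2.3) with $m=p$. Moreover, $F$ is convex and $\Lambda$-Lipschitz. It is determined by $\widetilde A$, so it is independent of $(\varepsilon,Z)$.

Let $\mathcal T$ be a deterministic $2r$-net of the sphere of radius $4r$ in $\mathbb R^k$, with $|\mathcal T|\le5^k$. Its convex hull contains the ball of radius $2r$. With $\widetilde Ah$ held fixed, the second bracket in (5.14) is affine in $t$. Its value at $t(h)$ is thus at most its maximum over $\mathcal T$. By Step 1 and (5.11),
$$\mathcal Q_{\mathcal S}[\mathcal L]\le-4c_0r^2+k\log5+\max_{t\in\mathcal T}F(\varepsilon-Zt).$$

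Condition on $\widetilde A$ alone, and apply Lemma 5.3 with $\zeta=-Zt$, $s=4Kr/\sqrt n$ and $x=r^2$. Outside an event of probability at most $5^ke^{-r^2}$,
$$\max_{t\in\mathcal T}F(\varepsilon-Zt)-F(\varepsilon)\le60C_0K^4\delta r^2\le c_0r^2.$$
For large $M$ we have $k\log5\le c_0r^2$. On the intersection of the two good events, therefore,
$$\mathcal Q_{\mathcal S}[\mathcal L]\le F(\varepsilon)-2c_0r^2.\tag{5.15}$$

*Step 3: returning to the original problem.* It remains to show that $F(\varepsilon)\le\mathcal Q^*+c_0r^2$. In this step, expectations refer to auxiliary randomness, with the data held fixed.

For $h\in T$, let $v=v(h)=-Dt(h)$. Then $\widetilde Ah=A(h+v)$, so
$$F(\varepsilon)=\mathcal Q_T[\mathcal L(h+v(h))].$$
By (5.10), $\|v\|\le2K^4r$ and $\|v\|_1\le2K^2\rho_0\sqrt k\,r$. The shift $v$ may be dense, so we replace it by a sparse random shift, again using Maurey's method.

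Let $m_0=\lceil32K^4\rho_0^2k/c_0\rceil$ and $m=\min(m_0,p)$. Since $m\ge k$, (5.12) gives
$$m\le H(m)\le C\rho_0^2H(k)\le Cr^2/M^2.\tag{5.16}$$
Consider the random vector that equals $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Let $V$ be the average of $m_0$ independent copies of it, with $V=0$ if $v=0$. Choose, by a fixed rule, a set $J$ of size $m$ containing the support of $V$. Let $W=V+U$, where, given $V$, the vector $U$ is uniform on $[-\frac12,\frac12]^J$ and zero off $J$.

Then $\mathsf EW=v$ and $\|W\|_0\le m$. Because $\max_j\|A_j\|\le2$,
$$\mathsf E\|A(W-v)\|^2\le\frac{4\|v\|_1^2}{m_0}+\frac m3\le\frac{c_0r^2}2+\frac m3.$$
Also
$$\mathsf E\|W\|^2\le\|v\|^2+\frac{\|v\|_1^2}{m_0}+\frac m{12}\le Cr^2.$$
As $\mathcal L$ is quadratic, $\mathcal L(h+v)=\mathsf E\mathcal L(h+W)+\frac12\mathsf E\|A(W-v)\|^2$. Using (5.16), we obtain for large $M$
$$\mathcal L(h+v)\le\mathsf E\Big[\mathcal L(h+W)-a\sqrt{H(m)}\,\|W\|\Big]+\frac{c_0r^2}2.\tag{5.17}$$

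For a penalty, add $pen(b_0+h)$ to both sides and apply (2.2) with $u=W$. This gives
$$F(\varepsilon)\le\mathcal Q^*+aH(m)+c_0r^2/2.$$

For a prior, observe that the law of $W$ is at most the measure $\sum_{|J|=m}d_Ju$, whatever $h$ is. Exponentiating (5.17) and applying Jensen's inequality gives
$$e^{\mathcal L(h+v(h))}\le e^{c_0r^2/2}\sum_{|J|=m}\int e^{\mathcal L(h+u)-a\sqrt{H(m)}\|u\|}\,d_Ju.$$
Integrate over $h\in T$ with respect to $\Pi$, and apply (2.3) and (2.1). This gives
$$F(\varepsilon)\le\mathcal Q^*+(a+1)H(m)+c_0r^2/2.$$

In both cases, (5.16) shows that $F(\varepsilon)\le\mathcal Q^*+c_0r^2$ for large $M$. Together with (5.15), this proves (5.13).

#### 5.3.4 Conclusion

Under (5.13), the shell contains no global mode or, in the case of a prior, has posterior mass at most $e^{-c_0r^2}$. Apply this to all nonempty $S$ and all radii $r=2^iM\rho_0\sqrt{H(|S|)}$, $i\ge0$, that satisfy (5.12). For large $M$, the total failure probability and the total posterior mass of the shells are each at most
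$$\sum_{k=1}^pe^{H(k)}\sum_{i\ge0}e^{-c4^iM^2H(k)}\le\sum_{k=1}^pe^{-2H(k)}\le\frac1p.$$

Every $h\in\mathcal V$ has $\|Bh\|\le K\delta\sqrt n$. If it lies in none of the shells, then $\|(Bh)_S\|\le M\rho_0\sqrt{H(|S|)}$ for all $S$. By the Cauchy–Schwarz inequality,
$$\|Bh\|_{[k]}\le M\rho_0\,k\sqrt{\ell(k)}\qquad\text{for all }k.$$
Under (D1), this says that $h\in\mathcal M$. Under (D2), the identity
$$\|u\|_{[k]}=\min\{\|u_1\|_1+k\|u_2\|_\infty:\ u=u_1+u_2\}$$
shows that $\|h\|_{[k]}\le\|B^{-1}\|_\star\|Bh\|_{[k]}$. Since $\|B^{-1}\|_\star\,\rho_0=\rho$, again $h\in\mathcal M$. □

### 5.4 Proof of Theorem 3.4

We use the classical prior with one spike per block, but with blocks of unequal sizes. For $k\le q$, let $p_k=\lfloor p/(2\sqrt{kq})\rfloor$. Then $\sum_kp_k\le p$. Since $p/(2\sqrt{kq})\ge2\sqrt{p/k}\ge8$, we have
$$p_k\ge8,\qquad p_k\ge\tfrac74\sqrt{p/k}\ge\sqrt{ep/k}.$$

Choose disjoint blocks of sizes $p_1,\dots,p_q$, and put $\tau=w_q/\sqrt8$. Independently for each $k$, set one uniformly chosen entry of $b_0$ in block $k$ equal to $\tau_k$. All other entries are zero.

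Given $X$ and the other blocks, the mutual information between $Y$ and the position chosen in block $k$ is at most $\tau_k^2/2\le\frac18\log p_k$. This follows by comparison with the law in which block $k$ is zero, using $\mathsf E\|A_j\|^2=1$. By Fano's inequality, any rule misidentifies that position with probability at least
$$1-\frac18-\frac{\log2}{\log8}>\frac12.$$

Let $I_k$ be the indicator that $\widetilde b=\sqrt n\widetilde\beta$ has an error of at least $\tau_k/2$ somewhere in block $k$. If $I_k=0$, the largest entry of $\widetilde b$ in that block identifies the position. Hence $\mathsf EI_k\ge1/2$. Symmetric norms are monotone in the absolute values of the coordinates, so
$$\Phi(\widetilde b-b_0)\ge R:=\tfrac12\Phi(\tau_1I_1,\dots,\tau_qI_q,0,\dots,0).$$
We have $R\le\Phi(\tau)/2$, and $\mathsf ER\ge\Phi(\tau)/4$ by Jensen's inequality. It follows that $\mathsf P(R\ge\Phi(\tau)/8)\ge1/3$. Finally, $\Phi(\tau)/8\ge\Phi(w_q)/23$, and the supremum over $\beta_0$ is at least the average under this prior. □
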